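# Bootstrap Exploration for Every Regular Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap exploration needs only a training routine and a planner, so it can be run on almost any model. Its regret theory, however, has been confined to essentially linear models. We propose Single-use Bootstrap Exploration (SBE), a multiplier bootstrap with 0/1 weights in which no observation is used twice. SBE converts fixed-design guarantees of an arbitrary black-box pipeline into a regret bound. As a consequence, plain maximum likelihood with any exact or approximate planner attains $\tilde O(\sqrt T)$ frequentist regret in every regular parametric model that some known action identifies. This includes nonconvex models with latent variables. Under Hölder smoothness $s\in(1,2]$ the regret is $\tilde O(T^{2/(2+s)})$, and no algorithm can improve this exponent.

## 1. Introduction

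Many decision systems consist of two programs: one fits a model to data, and the other chooses an action for the fitted model. Optimistic algorithms need a third program, which maximizes jointly over models and actions. Thompson sampling needs a posterior sampler. For click models, diffusion models and partially observed control problems, these extra programs are often unavailable.

Wan, Wei, Kveton and Song (2023) proposed Multiplier Bootstrap-based Exploration (MBE) to avoid them. MBE adds pseudo-rewards, reweights the data at random, refits, and acts greedily. Its motivation is general graphical models and pipelines, but its guarantee covers only multi-armed bandits (MAB). This leaves the main question open:

*For which models is refitting on randomly weighted data enough to explore at the optimal rate?*

**Contribution.** We give three results.

First, we prove that reweighting suffices for **every regular model** (Theorem 5.1). Regular means that the log-likelihood is smooth, the true parameter is interior, and a known, possibly randomized, probe action identifies the model. The regret is $\tilde O(\sqrt T)$, uniformly over reward functions, action sets and planners. We assume no convexity or monotonicity, and the algorithm uses no pseudo-rewards, gradients, confidence sets or prior.

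Second, we prove a matching lower bound for **all** algorithms (Theorem 5.2). At every smoothness level, our dependence on the horizon and the condition number is optimal up to factors polynomial in the dimension and in logarithms. Probing is also necessary.

Third, we prove a **transfer theorem** for arbitrary pipelines (Theorem 5.3), from which the first result follows. Suppose that, on non-adaptive data, a pipeline is accurate and is not systematically pessimistic. If its errors have bounded eluder-type dimension, then it can explore without any change to its code.

**Table 1.** Frequentist guarantees. The entries involve different dimensions and model constants.

| Method | Models covered | Optimization needed | Regret |
|---|---|---|---|
| SBE (this paper) | all regular models | fit, then plan | $\sqrt T$ |
| MBE (Wan et al., 2023) | MAB | fit, then plan | $\sqrt T$ |
| Perturbed losses (Kveton et al., 2020; Janz et al., 2024) | generalized linear | fit, then plan | $\sqrt T$ |
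| GO-UCB (Liu & Wang, 2023) | smooth regression | joint over models and actions | $\sqrt T$ |
| Optimistic MLE (Liu et al., 2022) | revealing POMDPs | joint over models and policies | $\sqrt T$ |
| Explore-then-commit | all regular models | fit, then plan | $T^{2/3}$ |

## 2. Related Work

Randomized exploration is usually analyzed by showing that a perturbed fit is optimistic with constant probability (Agrawal & Goyal, 2013; Abeille & Lazaric, 2017). This has been done for bootstrap methods in MAB (Kveton et al., 2019; Wan et al., 2023) and for perturbed losses in generalized linear models (Kveton et al., 2020; Janz et al., 2024). For general function classes, Ishfaq et al. (2021) assume the required anti-concentration. We reduce it to a fixed-design statement, which we then prove.

The closest result for smooth nonlinear models is GO-UCB (Liu & Wang, 2023). It explores uniformly for about $\sqrt T$ rounds and then linearizes, an idea also used for low-rank bandits (Jun et al., 2019). We borrow this idea. GO-UCB treats regression and optimizes jointly over a parameter ellipsoid and the actions. We treat general likelihoods and call only the ordinary planner. Other reductions to offline solvers rely on observing independent inputs directly (Agarwal et al., 2023; Harada et al., 2026), whereas we allow latent variables.

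Several parts of SBE have precedents. Taking the most favorable of several disjoint-batch estimates underlies the HulC confidence interval (Kuchibhotla et al., 2024) and the MAB algorithm of Cassel et al. (2024). Keeping a sample's design independent of its outcomes goes back to Auer (2002). Auditing predicted values and counting refutations follows Jiang et al. (2017), and our count uses a variant of the eluder dimension (Russo & Van Roy, 2013). Our lower bound uses a costly informative action, as in Hao et al. (2020). The likelihood analysis uses the classical Hellinger bound and Le Cam's local quadratic expansion.

## 3. Preliminary

**Setup.** The action sets $\mathcal A_1,\dots,\mathcal A_T$ are fixed in advance, with $T\ge3$. They may be infinite and may encode contexts, and an action may be a whole policy for an episode. Every set contains a known *probe* $a_0$, such as "show a random ranking", which may earn nothing.

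Playing $a$ produces a fresh outcome $Y\sim P(\cdot\mid a)$ and a reward $R(a,Y)\in[0,1]$ with mean $f(a)$. Given benchmarks $v_t\in[0,1]$, the regret is
$$\operatorname{Reg}_T=\sum_{t=1}^T\mathbb E\,[v_t-f(A_t)].$$

**Pipelines.** The routine $\mathrm{Fit}$ maps a list of records $(a,y)$ to a model $M$, which predicts mean rewards $f_M(a)\in[0,1]$. The routine $\mathrm{Plan}(M,t)$ returns an action in $\mathcal A_t$. We call $f_M(\mathrm{Plan}(M,t))$ the model's *claim*.

A planner is $\alpha$-approximate, for $\alpha\in(0,1]$, if every claim is at least $\alpha\max_{a\in\mathcal A_t}f_M(a)$. For such a planner we take $v_t=\alpha\max_{a\in\mathcal A_t}f(a)$, so $\alpha=1$ gives the usual regret. We assume that maxima are attained and all maps are measurable.

**Regular models.** Consider positive densities $p_\theta(y\mid a)$ with $\theta\in\Theta\subset\mathbb R^d$ and true parameter $\theta^*$. Let $f_\theta(a)$ be the mean reward under $p_\theta$, and let
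$$D(\theta,a)=\int\big(\sqrt{p_\theta(y\mid a)}-\sqrt{p_{\theta^*}(y\mid a)}\big)^2\,dy.$$
The model is *$s$-regular* with constants $G,\Lambda,K\ge1$ if the following hold.

- **(R1)** $\Theta$ lies in a ball of radius $K$ and contains the closed ball of radius $1/G$ around $\theta^*$. Each map $\theta\mapsto\log p_\theta(y\mid a)$ is $G$-Lipschitz.
- **(R2)** There is $\psi(a,y)\in\mathbb R^d$ such that, for all $a,y$ and $\|\delta\|\le1/G$,
$$\big|\log p_{\theta^*+\delta}(y\mid a)-\log p_{\theta^*}(y\mid a)-\psi(a,y)^\top\delta\big|\le(G\|\delta\|)^s.$$
- **(R3)** Every $\theta$ has an equivalent $\theta'\in\Theta$, meaning $p_{\theta'}\equiv p_\theta$, with $\|\theta'-\theta^*\|\le\Lambda\sqrt{D(\theta,a_0)}$.

We call $L=G\Lambda$ the condition number, and "regular" alone means $s=2$. Condition (R3) permits label switching and redundant parametrizations.

**Challenges.** A nonconvex fit has no formula from which to read off the effect of reweighting. Classical statistics describes such a fit only when its design does not depend on its outcomes. Bandit data violate this condition in a harmful way, since an action that looks bad by chance stops being sampled.

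## 4. Single-use Bootstrap Exploration

### 4.1 Failure of pseudo-rewards beyond MAB

MBE attaches pseudo-rewards 0 and 1, each with relative weight $\lambda>0$, to every record. In MAB this shifts all means by the same increasing map. A structured model may be unable to represent the shifted means.

**Example 1.** Take two actions with $f_\theta(1)=\theta$ and $f_\theta(2)=m$, where $m$ is a known constant and $\frac{1+\lambda}{1+2\lambda}<m<1$. Action 1 always pays 1. Then MBE with squared loss and mean-one multipliers has linear regret.

*Proof.* After $n$ plays of action 1, the fitted $\theta$ is a weighted average of their rewards and pseudo-rewards. It converges in probability to $(1+\lambda)/(1+2\lambda)$. Hence the probability $q_n$ of choosing action 1 tends to zero. For every $n$, the expected number of its plays is at most $n+T\sup_{k\ge n}q_k$. This number is therefore $o(T)$. ∎

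### 4.2 Main algorithm

SBE uses only real data. It stores observations unread in a pool and discards each one after it has influenced a fit.

**Algorithm 1 (SBE).** The parameters are the number of replicates $B$, the multiplier rate $\rho$, the probe count $n_0\ge1$ and the budget $W$. Start with an empty pool, and repeat the following *phase* until round $T$.

1. For $b=1,\dots,B$:
   - Play $a_0$ for $n_0$ rounds.
   - Give each pooled record an independent multiplier $\omega\sim\mathrm{Bernoulli}(\rho)$.
   - Fit $M_b$ to these $n_0$ probe records and the pooled records with $\omega=1$. Delete the latter from the pool.
2. Set $U=0$. While $U<W$, do the following at the current round $t$:
   - Among the actions $\mathrm{Plan}(M_b,t)$, play the one with the largest claim. Call it $A_t$, its claim $V_t$ and its reward $R_t$.
   - Toss a fair coin. On heads, add $V_t-R_t$ to $U$. On tails, put $(A_t,Y_t)$ in the pool.

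Each fit sees outcomes that played no part in choosing its design, so it behaves as it would offline. If it errs upward with constant probability, then the largest of $O(\log T)$ claims is optimistic. When the claims prove too high, the phase ends, and the pool holds the evidence needed to correct later fits.

### 4.3 Computational cost

With the tuning of Theorem 5.1, SBE calls $\mathrm{Fit}$ only $O(d\log^2T)$ times, with high probability. It keeps $B=O(\log T)$ models, whatever the dimension. It makes $B$ planner calls per round, or per phase if the action set is fixed.

## 5. Regret Analysis

**Theorem 5.1 (regular models).** Consider an $s$-regular model with $s\in(1,2]$. Let $\mathrm{Fit}$ maximize the log-likelihood to within $1/T$, and let $\mathrm{Plan}$ be any $\alpha$-approximate planner. Put $\iota=\log(KGT)$. There is an absolute constant $C$ such that, if $T\ge\sqrt d\,L^2(CLd\iota)^{(2+s)/(s-1)}$, then SBE with a tuning that depends only on $(d,G,\Lambda,K,s,T)$ satisfies
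$$\operatorname{Reg}_T\le C\iota^{7/2}d^{3/2}\,T\Big(\frac{\sqrt d\,L^2}{T}\Big)^{s/(2+s)}.$$
For $s=2$, this is $\tilde O(d^{7/4}L\sqrt T)$.

**Theorem 5.2 (lower bound).** Let $s\in[1,2]$, $G\ge2$, $T\ge G^2$ and $d=\lceil\log_2(8T)\rceil$. There is a known model with the following property. For every algorithm there is a true parameter, at which the model is $s$-regular with constants $G$, $\Lambda=4\sqrt d$ and $K=\sqrt d$, such that the usual regret satisfies
$$\operatorname{Reg}_T\ge\frac T{48}\Big(\frac{G^2}{T}\Big)^{s/(2+s)}.$$
There is also such a model in which $a_0$ is suboptimal for every parameter, and every algorithm that never plays $a_0$ has worst-case regret at least $T/28$.

Since $d=O(\log T)$ here, the two bounds match up to logarithms. At $s=1$, no algorithm improves on the exponent $2/3$ of explore-then-commit. The last assertion applies to every method that plays only actions optimal for some model, including MBE, UCB and Thompson sampling.

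We now turn to arbitrary pipelines. The **offline experiment** on a fixed list $a_1,\dots,a_m$, with $0\le m\le T$, has four steps. Keep each entry independently with probability $\rho$, append $n_0$ probes, draw independent outcomes, and fit a model $\widehat M$.

Fix a set of models $\mathcal M_0$ and any discrepancy $D(M,a)\ge0$. Neither is used by the algorithm. We require two properties for every list, with constants $\zeta\ge0$, $p_0\in(0,1]$ and $\beta\ge1$.

- **(C1) No systematic pessimism.** For each $t$, the claim of $\widehat M$ at round $t$ is at least $v_t-\zeta$ with probability at least $p_0$.
- **(C2) Accuracy.** With probability at least $1-T^{-2}$, we have $\widehat M\in\mathcal M_0$ and $\rho\sum_{i\le m}D(\widehat M,a_i)\le\beta$.

Let $\dim(\eta)$ be the largest length of a sequence of models $M_j\in\mathcal M_0$ and finitely supported measures $\mu_j$ on actions, each of mass at most one, such that for every $j$,
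$$\int(f_{M_j}-f)\,d\mu_j\ge\eta,\qquad\sum_{i<j}\int D(M_j,a)\,d\mu_i(a)\le\eta^2.\tag{1}$$

**Theorem 5.3 (transfer).** Assume (C1) and (C2). Let $B=\lceil3p_0^{-1}\log T\rceil$, and let $J$ be a positive integer with
$$\rho\le\frac1{2JB}\quad\text{and}\quad\dim(\eta)<\frac J2,\qquad\text{where }\eta=\sqrt{\frac{J\beta}{2\rho T}}.$$
Then SBE with $W=8B\eta T/J$ satisfies
$$\operatorname{Reg}_T\le JBn_0+(\zeta+24B\eta)T+4.$$
When $\rho=1/(2JB)$, the term $24B\eta T$ equals $24JB^{3/2}\sqrt{\beta T}$.

**Technical challenges.** Consider $s=2$. With $\sqrt T$ probes, the parameter error is of order $T^{-1/4}$, but (C1) is needed with $\zeta\approx T^{-1/2}$. We must therefore control the sign of the error at an unknown action, for designs that are very unbalanced. We do so by showing that the global likelihood maximizer is within a tenth of a standard error of a linear statistic, in all directions at once (Lemmas B.2 and B.3).

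**Tuning parameters.** Theorem A.1 gives the tuning explicitly, and only upper bounds on $d,G,\Lambda,K$ are needed. Taking all four to be $\lceil\log T\rceil$ gives an algorithm that depends only on $T$. On every regular model, its regret is at most $\sqrt T(\log T)^{O(1)}$ for all large $T$, uniformly over rewards, action sets and planners.

## 6. Applications

**Graphical models with hidden variables.** Let $\theta$ list the free entries of some finite probability tables. Suppose that all table entries are at least $\gamma$ on $\Theta$, that $\Theta$ contains every such table, and that the true entries are at least $2\gamma$. Each round makes at most $H$ draws from the tables, possibly adaptively, and $Y$ is any function of the resulting trace. This covers dynamic Bayesian network click models and episodic POMDPs.

Put $G=H\sqrt d/\gamma$. The log-probability of a trace has gradient norm at most $G$ and Hessian between $-G^2I$ and $0$. Summing over hidden traces averages these derivatives and adds a covariance of norm at most $G^2$ to the Hessian. Hence (R1) and (R2) hold with $s=2$.

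By compactness, (R3) holds if the probe has nonsingular Fisher information at $\theta^*$ and identifies it up to relabeling of hidden states. Such POMDPs can therefore be learned with $\tilde O(\sqrt T)$ frequentist regret using an ordinary planner.

**Influence maximization.** In the linear threshold model on $n$ nodes, each node draws at most one live incoming edge (Kempe et al., 2003). This is the preceding setting with $H=n$, and the reward is the fraction of nodes activated.

Let the probe seed a uniformly random node and record the first step of the diffusion. Each edge weight is then an observed conditional probability. Total variation is at most Hellinger distance, so (R3) holds with $\Lambda=n$. Theorem 5.1 applies to the greedy planner with $\alpha=1-1/e$, even if all other rounds reveal only the final spread.

**Nonlinear regression.** Suppose that only the mean $f_\theta(a)\in[0,1]$ is modeled. Replace each reward $R$ by a coin with mean $(2R+1)/4$. This halves the usual regret and gives a correctly specified Bernoulli likelihood with means in $[1/4,3/4]$. Theorem 5.1 then applies at an interior parameter whenever $f_\theta$ has two bounded derivatives on a bounded convex $\Theta$, and its squared error under a random probe grows quadratically in the parameter error.

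## 7. Conclusion

Refitting on randomly weighted data, together with the probing that every algorithm needs, explores at the optimal rate in every regular model. Using each observation once reduces the analysis of any pipeline to fixed-design statistics and a dimension bound.

Several questions remain. We have not determined the optimal power of $d$. We treat likelihood maximization as an oracle, and Theorem 5.1 excludes boundary and singular parameters. The single-use argument also needs action sets that do not react to the pooled outcomes. We have not tested SBE empirically.

## Appendix A. Main Proof

We first prove the transfer theorem. We then state a complete version of Theorem 5.1, deduce that theorem, and prove the lower bound. Appendix B verifies the offline conditions, and Appendix C collects the technical tools.

### A.1 Proof of Theorem 5.3

**Step 0: Every fit is an offline experiment.** The coin at round $t$ is independent of $Y_t$, and a pooled outcome is not read until its multiplier equals one. We may therefore generate that outcome only when it is selected. This does not change the joint law of actions, pools and models.

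Condition on everything read before a fit's probes begin, and on the actions in the pool. The training set then has exactly the law of the offline experiment on that list. Thus (C1) and (C2) hold conditionally for every fit. There are at most $T$ fits, so all of them satisfy the conclusion of (C2), except with probability $1/T$.

**Step 1: The claims are high enough.** Fix a phase index and a round $t$. By Step 0, the probability that the phase makes its $B$ fits and all of them claim less than $v_t-\zeta$ at round $t$ is at most $(1-p_0)^B\le T^{-3}$. There are at most $T^2$ such pairs. Except with probability $1/T$, every round played in part 2 of a phase therefore satisfies
$$v_t-f(A_t)\le\zeta+e_t,\qquad\text{where }e_t=V_t-f(A_t).\tag{2}$$

**Step 2: The overclaim in one phase.** Attach to round $t$ independent multipliers $\omega_{t,1},\omega_{t,2},\dots$, where $\omega_{t,k}$ is reserved for the $k$-th fit of the run. Let $\sigma_t$ indicate that the coin is tails and that $\omega_{t,k}=0$ for all $k\le JB$. Then
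$$q:=\mathbb P(\sigma_t=1)=\tfrac12(1-\rho)^{JB}\ge\tfrac14.$$
Let $X_t$ be the increment of $U$, and set $X_t=e_t=0$ in part 1 of each phase.

Use the filtration generated by the outcomes, coins and entire multiplier sequences of earlier rounds. Then $e_t$ is predictable. Both $X_t-e_t/2$ and $(\sigma_t-q)e_t$ are martingale differences, each lying in a predictable interval of length at most one.

Put $y=\sqrt{2T\log T}$. By Hoeffding–Azuma, both sums have absolute value at most $y$ on every interval of rounds, except with probability $4T^{-2}\le2/T$. The parameters satisfy $W^2\ge64B^3\beta T\ge36y^2$, so $W\ge6y$.

In every phase $\sum X_t\le W+1$, and hence
$$\sum e_t\le2(W+1+y)\le3W.\tag{3}$$
In a completed phase $\sum X_t\ge W$, and hence
$$\sum\sigma_te_t\ge2q(W-y)-y\ge W/4.\tag{4}$$

**Step 3: The number of phases.** Work on the events above, and suppose that $J$ phases are completed. Split the sum in (4) according to the replicate whose action was played. For each phase $j\le J$, this gives one of its models $M_j$ and a set $I_j$ of its rounds, all with $\sigma_t=1$, such that
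$$\sum_{t\in I_j}(f_{M_j}-f)(A_t)\ge\frac W{4B}.$$

At least $J/2$ of these phases have length at most $2T/J$. For each of them, the measure $\mu_j=\frac J{2T}\sum_{t\in I_j}\delta_{A_t}$ has mass at most one, and
$$\int(f_{M_j}-f)\,d\mu_j\ge\frac{JW}{8BT}=\eta.$$
For $i<j$, the records in $I_i$ are still pooled when $M_j$ is fitted, because that fit has index at most $JB$. By (C2),
$$\sum_{i<j}\int D(M_j,a)\,d\mu_i(a)\le\frac J{2T}\cdot\frac\beta\rho=\eta^2.$$
The short phases thus satisfy (1), contradicting $\dim(\eta)<J/2$. So at most $J$ phases are started.

**Step 4: Aggregating results.** Part 1 occupies at most $JBn_0$ rounds. By (2) and (3), the other rounds cost at most $\zeta T+3JW=(\zeta+24B\eta)T$. The exceptional events have total probability at most $4/T$ and contribute at most 4. ∎

### A.2 A complete version of Theorem 5.1

The complete version needs no parametrization and allows slight misspecification. Let $\mathcal M$ be a class of outcome laws, each equivalent to the truth. Write
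$$u_M(a,y)=\frac{dP_M(\cdot\mid a)}{dP(\cdot\mid a)}(y)-1.$$
Let $\mathbb E_a$ denote expectation under $P(\cdot\mid a)$, and put $\|g\|_a^2=\mathbb E_a\,g(a,Y)^2$ and $\|g\|_0=\|g\|_{a_0}$. Then
$$\mathbb E_au_M=0,\qquad f_M(a)-f(a)=\mathbb E_a[u_MR],\qquad D(M,a)=\mathbb E_a\big(\sqrt{1+u_M}-1\big)^2.$$
Since $\sqrt{1+u}-1=u/(1+\sqrt{1+u})$,
$$D(M,a)\le\|u_M\|_a^2,\qquad\text{and}\qquad\|u_M\|_a^2\le5D(M,a)\ \text{ if }\|u_M\|_\infty\le\tfrac12.\tag{5}$$

Suppose that $N$ members of $\mathcal M$ cover all its log-likelihoods to within $T^{-2}$ in supremum norm. Let $\mathcal M_0=\{M:D(M,a_0)\le r^2\}$.

Call the class *$(r,\varepsilon)$-flat* if there are $L\ge1$ and a linear space $\mathcal T$ with the following properties. Its dimension is at most $d$, where $d\ge1$, its elements satisfy $\mathbb E_ag=0$ for all $a$, and:

- **(F1)** $\|g\|_\infty\le L\|g\|_0$ for all $g\in\mathcal T$.
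- **(F2)** Each $M\in\mathcal M_0$ has some $g\in\mathcal T$ with $\|u_M-g\|_\infty\le\varepsilon$ and $\|g\|_\infty\le Lr$.
- **(F3)** Each $g\in\mathcal T$ with $\|g\|_0\le r$ has some $M\in\mathcal M$ with $\|u_M-g\|_\infty\le\varepsilon$.

**Theorem A.1.** There are absolute constants $c,C>0$ such that the following holds. Let $\Gamma\ge d+\log N+\log T$, and suppose that the class is $(r,\varepsilon)$-flat with
$$Lr\Gamma\le c,\qquad 1/T\le\varepsilon\le cr/\Gamma.\tag{6}$$
Take $\mathrm{Fit}$ and $\mathrm{Plan}$ as in Theorem 5.1, and set
$$n_0=\Big\lceil\frac{400\Gamma}{r^2}\Big\rceil,\quad B=\lceil9\log T\rceil,\quad J=\lceil500d\log T\rceil,\quad\rho=\min\Big\{\frac1{2JB},\frac{c^2}{\varepsilon^2\Gamma T}\Big\}.$$
Choose $W$ as in Theorem 5.3 with $\beta=8\Gamma$. Then
$$\operatorname{Reg}_T\le C\log^{5/2}T\,\Big(d\sqrt{\Gamma T}+\sqrt d\,\Gamma\varepsilon T+\frac{d\Gamma}{r^2}\Big).$$

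*Proof.* We may assume $n_0\le T$, since otherwise the bound is trivial. Lemma B.1 gives (C2) with $\beta=8\Gamma$. Lemma B.3 gives (C1) with $p_0=1/3$ and $\zeta=2\varepsilon$. Moreover,
$$\eta^2=\max\Big\{\frac{8J^2B\Gamma}T,\frac{4J\Gamma^2\varepsilon^2}{c^2}\Big\}\ge4J\varepsilon^2,$$
so Lemma B.4 gives $\dim(\eta)<J/2$. Substituting into Theorem 5.3 proves the bound. ∎

### A.3 Proof of Theorem 5.1

Let $\mathcal T=\{\psi^\top\delta:\delta\in\mathbb R^d\}$. Since $s>1$, the vector $\psi$ is the gradient of the log-likelihood at $\theta^*$, so $\|\psi\|\le G$. The inequality $|e^z-1-z|\le z^2$ for $|z|\le1$ gives
$$\|u_{\theta^*+\delta}-\psi^\top\delta\|_\infty\le2(G\|\delta\|)^s\qquad\text{for }\|\delta\|\le1/G.\tag{7}$$

Fix $g=\psi^\top v$. By (7), $u_{\theta^*+\tau v}/\tau\to g$ uniformly as $\tau\downarrow0$. In particular, $\mathbb E_ag=0$. By (R3) and (5), the parameter $\theta^*+\tau v$ is equivalent to some $\theta^*+\delta_\tau$ with $\|\delta_\tau\|\le\Lambda\|u_{\theta^*+\tau v}\|_0$. Thus $\delta_\tau/\tau$ is bounded. By (7), any limit point $\delta$ satisfies
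$$\psi^\top\delta=g,\qquad\|\delta\|\le\Lambda\|g\|_0.$$
This proves (F1). When $Lr\le1$, it also proves (F3) with $\varepsilon=2(Lr)^s$. Condition (F2) follows directly from (R3) and (7).

A volume bound gives $N\le(1+2KGT^2)^d$, so we may take $\Gamma=5d\iota$. Choose $r=x/L$ with
$$x=(\sqrt d\,L^2/T)^{1/(2+s)}.$$
The assumption on $T$ gives $x\le x^{s-1}\le c/(2L\Gamma)$, and $x^s\ge T^{-1/2}$. These inequalities imply (6).

Finally, $d^2L^2/x^2=d^{3/2}Tx^s$. Each of the three terms in Theorem A.1, including its logarithmic factor, is therefore $O(\iota^{7/2}d^{3/2}Tx^s)$. ∎

### A.4 Proof of Theorem 5.2

**Step 1: The model.** Fix $h\le1/G$, and let $\Delta=(Gh)^s/24$ and $\Theta=[-1,1]^d$. The probe earns zero. It reveals a uniform index $i\in[d]$ and a bit with mean $\frac12+\theta_i/4$.

For each $v\in\{\pm1\}^d$, an action $a_v$ gives a Bernoulli reward with mean
$$\tfrac12+\Delta\,\varphi(\theta/h-v),\qquad\varphi(z)=(1-\|z\|^2)_+^2.$$
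The truth will be $\theta^*=hv$ for some $v$. Then $a_v$ has mean $\frac12+\Delta$, and every other $a_{v'}$ has mean $\frac12$.

**Step 2: Regularity.** All bit probabilities lie in $[1/4,3/4]$. The gradient of $\varphi$ has norm at most 2 and is 8-Lipschitz. Hence each reward log-likelihood has a gradient that is $(48\Delta/h^2)$-Lipschitz and has norm at most $8\Delta/h\le G$. Its Taylor remainder is at most
$$\min\{16\Delta\|\delta\|/h,\ 24\Delta\|\delta\|^2/h^2\}\le24\Delta(\|\delta\|/h)^s=(G\|\delta\|)^s.$$
The probe log-likelihood has first and second derivatives bounded by one, and $h+1/G\le1$. This proves (R1) and (R2). Total variation is at most Hellinger distance, so $D(\theta,a_0)\ge\|\theta-\theta^*\|^2/(16d)$. This proves (R3).

**Step 3: Finding the good action requires probes.** Stop the run just before probe number $\lfloor h^{-2}\rfloor+1$, or after round $T$. Let $E_v$ be the event that $a_v$ is played before stopping.

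Let $Q_v$ be the law in which probes follow $hv$ and all other actions give fair coins. Let $Q_0$ be the law in which the probe bits are also fair. The true law agrees with $Q_v$ until $a_v$ is first played, so both give $E_v$ the same probability.

Since $\sum_vQ_0(E_v)\le T$, some $v$ has $Q_0(E_v)\le1/8$. Each probe contributes at most $h^2/4$ to the relative entropy of $Q_v$ from $Q_0$. Pinsker's inequality gives
$$Q_v(E_v)\le1/8+\sqrt{1/8}<1/2.$$
Outside $E_v$, the algorithm either makes more than $h^{-2}$ probes or never plays $a_v$. Therefore
$$\operatorname{Reg}_T\ge\tfrac12\min\{1/(2h^2),\ \Delta T\}.$$
Choosing $Gh=(G^2/T)^{1/(2+s)}$ proves the first assertion.

For the second, take $h=1/G$, so that $\Delta=1/24$. An algorithm that never probes has $Q_v(E_v)=Q_0(E_v)\le1/8$. Its regret is at least $7\Delta T/8\ge T/28$. ∎

## Appendix B. Lemmas on Bounding Regret Components

We work under the assumptions of Theorem A.1, with $n_0\le T$. The notation $O(c)$ hides an absolute constant that does not depend on $c$, and $c$ is chosen small enough at the end. Note that (6) implies $1/T\le\varepsilon\le r\le c$.

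In an offline experiment, let $n\le2T$ be the size of the training set, including probes. Write
$$\ell(M)=\sum\log\big(1+u_M(a_i,Y_i)\big),$$
where the sum runs over that set. Put $\bar n=2n_0+2\rho T$. By (6) and the choice of $\rho$,
$$\bar n\,\varepsilon^2\Gamma\le804c^2.\tag{8}$$

### B.1 Lemmas on the offline fit

**Lemma B.1 (accuracy).** In every offline experiment:

1. $\mathbb P(n>\bar n)\le T^{-3}$.
2. Condition (C2) holds with $\beta=8\Gamma$.
3. Given any training design with $n\le\bar n$, with probability at least $1-2T^{-3}$ we have $\sum_{i\le n}D(\widehat M,a_i)\le8\Gamma$ and $\widehat M\in\mathcal M_0$.

*Proof.* We have $\mathbb E\,2^{n-n_0}\le e^{\rho T}\le2^{2\rho T}$. Markov's inequality gives $\mathbb P(n>\bar n)\le2^{-n_0}\le T^{-3}$.

By (F3), some $M^0$ has $\|u_{M^0}\|_\infty\le\varepsilon$. Fix a design with $n\le\bar n$. Use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, together with Hoeffding's inequality. With probability at least $1-T^{-3}$,
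$$\ell(\widehat M)\ge\ell(M^0)-1/T\ge-\varepsilon\sqrt{8n\log T}-n\varepsilon^2-1/T\ge-1,$$
where the last step uses (8).

Apply Lemma C.1 with inclusion probability one for probes and $\rho$ for the original list. With probability at least $1-3T^{-3}\ge1-T^{-2}$,
$$n_0D(\widehat M,a_0)+\rho\sum_{i\le m}D(\widehat M,a_i)\le8\Gamma.$$
Since $n_0\ge8\Gamma/r^2$, this proves part 2. For part 3, apply Lemma C.1 to the training design with all inclusion probabilities equal to one. ∎

Now fix a training design $a_1,\dots,a_n$ with $n\le\bar n$. Define
$$\langle g,g'\rangle_n=\sum_{i\le n}\mathbb E_{a_i}[gg'].$$
Then $\|g\|_n^2\ge n_0\|g\|_0^2$, so by (F1) this is an inner product on $\mathcal T$. Define the random element $Z\in\mathcal T$ by
$$\langle Z,g\rangle_n=\sum_{i\le n}g(a_i,Y_i)\qquad\text{for all }g\in\mathcal T.$$
Expanding in an orthonormal basis gives $\mathbb E\|Z\|_n^2\le d$. Finally, let
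$$\mathcal L=\Big\{M\in\mathcal M_0:\sum_{i\le n}D(M,a_i)\le121\Gamma\Big\}.$$

**Lemma B.2 (quadratic expansion).** With probability at least $1-4/T$, every $M\in\mathcal L$ has some $g_M\in\mathcal T$ with $\|u_M-g_M\|_\infty\le2\varepsilon$ and
$$\ell(M)=\tfrac12\|Z\|_n^2-\tfrac12\|g_M-Z\|_n^2+O(c).$$

*Proof.* First fix $M\in\mathcal L$. Write $u=u_M$, and take $g$ from (F2). Then $\|u\|_\infty\le b:=2c/\Gamma$, and (5) gives $\|u\|_n^2\le605\Gamma$.

Apply Hoeffding's inequality to $u-g$ and Bernstein's inequality to $u^2$. With probability at least $1-4e^{-\Gamma}$,
$$\Big|\sum_i(u-g)(a_i,Y_i)\Big|\le\varepsilon\sqrt{2n\Gamma}=O(c),$$
$$\Big|\sum_iu(a_i,Y_i)^2-\|u\|_n^2\Big|\le b\|u\|_n\sqrt{2\Gamma}+b^2\Gamma=O(c).$$
On this event, $\sum_i|u(a_i,Y_i)|^3\le b\sum_iu(a_i,Y_i)^2=O(c)$. By (8), we also have
$$\big|\|u\|_n^2-\|g\|_n^2\big|\le2\varepsilon\sqrt n\,\|u\|_n+n\varepsilon^2=O(c).$$
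Since $|\log(1+z)-z+z^2/2|\le|z|^3$ for $|z|\le1/2$, it follows that
$$\ell(M)=\langle Z,g\rangle_n-\tfrac12\|g\|_n^2+O(c).$$
Completing the square gives the stated form for this $M$.

Next, choose one member of $\mathcal L$ from each covering ball that meets $\mathcal L$. A union bound over these members costs $4Ne^{-\Gamma}\le4/T$. Any $M\in\mathcal L$ has log-likelihood within $2T^{-2}$ of such a member $M^\circ$. Hence
$$|\ell(M)-\ell(M^\circ)|\le4/T=O(c),\qquad\|u_M-u_{M^\circ}\|_\infty\le4T^{-2}\le\varepsilon.$$
Take $g_M=g_{M^\circ}$. ∎

**Lemma B.3 (no systematic pessimism).** For every offline experiment and every fixed action $a$,
$$\mathbb P\big(f_{\widehat M}(a)\ge f(a)-2\varepsilon\big)\ge1/3.$$
Consequently, (C1) holds with $\zeta=2\varepsilon$ and $p_0=1/3$.

*Proof.* Condition on a training design with $n\le\bar n$. By Markov's inequality, $\|Z\|_n^2\le100d$ with probability at least $0.99$. Intersect this event with those of Lemma B.1(3) and Lemma B.2. The intersection $E$ has probability at least $0.99-O(c)$, and $\widehat M\in\mathcal L$ on $E$.

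On $E$ we have $\|Z\|_0\le\|Z\|_n/\sqrt{n_0}\le r/2$. So (F3) gives a model $M'$ with $\|u_{M'}-Z\|_\infty\le\varepsilon$. By (5),
$$D(M',a_0)\le(r/2+\varepsilon)^2\le r^2,\qquad\sum_iD(M',a_i)\le(10\sqrt d+\varepsilon\sqrt n)^2\le121\Gamma.$$
Thus $M'\in\mathcal L$, and $\|g_{M'}-Z\|_n^2\le9n\varepsilon^2=O(c)$. Insert Lemma B.2 into $\ell(\widehat M)\ge\ell(M')-1/T$. This gives $\|g_{\widehat M}-Z\|_n^2=O(c)$, so for small $c$,
$$\|g_{\widehat M}-Z\|_n\le0.1\qquad\text{on }E.$$

Let $w\in\mathcal T$ represent the linear functional $g\mapsto\mathbb E_a[gR]$ in the inner product $\langle\cdot,\cdot\rangle_n$. It depends on the design but not on the outcomes. On $E$,
$$f_{\widehat M}(a)-f(a)\ge\langle w,g_{\widehat M}\rangle_n-2\varepsilon\ge\sum_iw(a_i,Y_i)-0.1\|w\|_n-2\varepsilon.$$

If $w=0$, the desired inequality holds on all of $E$. Otherwise, the sum has independent centered terms and variance $\|w\|_n^2$. By (F1), each term is at most $L\|w\|_n/\sqrt{n_0}\le c\|w\|_n$ in absolute value. The Berry–Esseen bound shows that the sum exceeds $0.1\|w\|_n$ with probability at least $0.46-c$.

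Subtracting the probabilities of $E^c$ and of $\{n>\bar n\}$ leaves $0.45-O(c)\ge1/3$.

For (C1), take $a$ to maximize $f$ over $\mathcal A_t$. The claim of $\widehat M$ is at least $\alpha f_{\widehat M}(a)$, which is at least $v_t-2\varepsilon$ with probability at least $1/3$. ∎

### B.2 Lemma on the number of phases

**Lemma B.4 (dimension).** If $\eta^2\ge4J\varepsilon^2$, then $\dim(\eta)\le245\,d\log T<J/2$.

*Proof.* Prefixes of a sequence satisfying (1) also satisfy it. It therefore suffices to bound the length $k$ of such a sequence when $k\le J$.

Take $g_j$ for $M_j$ from (F2), and define quadratic forms on $\mathcal T$ by
$$Q_j(g)=\int\|g\|_a^2\,d\mu_j(a),\qquad S_j(g)=\eta^2\|g\|_0^2+\sum_{i\le j}Q_i(g).$$
The first part of (1) and Cauchy–Schwarz give $\eta\le\sqrt{Q_j(g_j)}+\varepsilon$. Hence $Q_j(g_j)\ge\eta^2/4$.

By (5), $\|g_j\|_a^2\le10D(M_j,a)+2\varepsilon^2$. Also $\|g_j\|_0\le Lr\le1$. The second part of (1) now gives
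$$S_{j-1}(g_j)\le\eta^2+10\eta^2+2J\varepsilon^2\le12\eta^2.$$
Thus $S_j\succeq S_{j-1}$, with a ratio of at least $49/48$ in the direction $g_j$. It follows that $\det S_j\ge\frac{49}{48}\det S_{j-1}$.

On the other hand, (F1) gives $S_k\preceq(1+kL^2/\eta^2)S_0$. Here $k/\eta^2\le\varepsilon^{-2}\le T^2$ and $L\le1/r\le T$. Therefore
$$k/49\le k\log(49/48)\le d\log(1+T^4)\le5d\log T.\qquad∎$$

## Appendix C. Technical Lemmas

**Lemma C.1 (likelihood bound).** Fix at most $2T$ actions $a_i$. Include each independently with probability $\rho_i$, and let $\ell$ be the log-likelihood ratio of the included records. With probability at least $1-T^{-3}$, every $M\in\mathcal M$ satisfies
$$\sum_i\rho_iD(M,a_i)\le-\ell(M)+7\Gamma.$$

*Proof.* Since $\mathbb E_a\sqrt{1+u_M}=1-D(M,a)/2$,
$$\mathbb E\,e^{\ell(M)/2}=\prod_i\big(1-\rho_iD(M,a_i)/2\big)\le\exp\Big(-\tfrac12\sum_i\rho_iD(M,a_i)\Big).$$
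Apply Markov's inequality and a union bound over the cover. With probability at least $1-T^{-3}$, every center satisfies
$$\ell(M)+\sum_i\rho_iD(M,a_i)\le2\log(NT^3)\le6\Gamma.$$
Replacing a model by its center changes $\ell$ by at most $2/T$. It changes each $D(M,a_i)$ by at most $2(e^{1/(2T^2)}-1)\le2T^{-2}$. The total change is at most $6/T\le\Gamma$. ∎

**Lemma C.2 (classical inequalities).** We use the following forms.

- *Hoeffding–Azuma.* If $n$ martingale differences each lie in a predictable interval of length $b$, then their sum $S$ satisfies $\mathbb P(|S|\ge y)\le2e^{-2y^2/(nb^2)}$.
- *Bernstein.* Let $S$ be a sum of independent centered variables, each bounded in absolute value by $b$, with total variance $v$. Then $|S|\le\sqrt{2vx}+bx$ with probability at least $1-2e^{-x}$.
- *Berry–Esseen.* For the same $S$ with $v>0$, the distribution function of $S/\sqrt v$ is uniformly within $b/\sqrt v$ of the standard normal distribution function.
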